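# The Oracle Complexity of Planning in Non-Convex Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many collision checks are needed to connect two given points of a non-convex space in $\mathbb R^n$ that has low curvature and is a bilipschitz, measure-preserving image of a ball. Let $\Lambda$ be the Lipschitz constant of the map, times the radius of the ball, divided by the radius of curvature of the space. The answer is $n^{\Lambda^{2+o(1)}}$. For fixed $\Lambda$, polynomially many checks therefore suffice, even though the goal has no volume. Uniform sampling from the same spaces takes only $\mathrm{poly}(n,\Lambda)$ checks, so fast mixing does not imply fast planning. Our bounds count oracle calls and do not restrict other computation.

## 1 Introduction

Rapidly-Exploring Random Trees (LaValle, 1998) and probabilistic roadmaps (Kavraki et al., 1996) are the standard planners for high-dimensional spaces. They see the free space only through collision checks, and their guarantees deteriorate exponentially with the dimension. A roadmap that solves every problem of a given small clearance needs exponentially many vertices (Tsao et al., 2020). The bounds for expansive spaces (Hsu et al., 1999) are polynomial only when every point sees an inverse-polynomial fraction of the space.

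We consider two problems on a compact set $\Sigma\subset\mathbb R^n$. In the *sampling problem* we are given a point of $\Sigma$ and must produce a nearly uniform one. In the *planning problem* we are given $a,b\in\Sigma$ and must produce a polygonal path from $a$ to $b$ inside $\Sigma$.

Abbasi-Yadkori et al. (2017) proposed to solve the second problem through the first. They studied Hit-and-Run on spaces of low curvature that are bilipschitz, measure-preserving images of a ball, and suggested running the walk until it enters a goal region. The resulting bound is inversely proportional to the volume fraction of the goal. It is exponential in $n$ for a small ball around $b$, and it says nothing about $b$ itself. Other work on non-convex sampling (Chandrasekaran et al., 2010; Vempala and Wibisono, 2026) and on Hit-and-Run (Kook and Vempala, 2026) does not address the connection of two prescribed points.

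This paper makes two contributions. First, we give a planner for these spaces that makes $n^{\Lambda^{2+o(1)}}$ collision checks. To our knowledge, no subexponential bound was known, even for fixed $\Lambda$. Second, we show that every planner needs $n^{c\Lambda^2/\log\Lambda}$ checks. In particular, there are spaces in the class where Hit-and-Run mixes in polynomial time and planning needs $\exp(cn^{2/5})$ checks.

The planner fits a generative model with a Gaussian latent variable to random-walk samples. It then encodes two samples and decodes an arc between their codes. Latent-space planning (Ichter and Pavone, 2019) and spherical interpolation of codes (White, 2016) are existing heuristics. Two ingredients of our analysis are also known: Lipschitz functions of a Gaussian have polynomial metric entropy (Bizeul and Klartag, 2025, give sharp estimates), and small covers yield density estimates (Yang and Barron, 1999).

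The difficulty is that the arc amplifies errors in the model, so a direct use of the Lipschitz cover gives the exponent $\Lambda^4$. We reach $\Lambda^{2+o(1)}$ by showing that, given a noisy copy of the latent variable, the optimal denoiser is very close to a polynomial of low degree. The repeated integration by parts in this step is related to the higher-order Stein kernels of Fathi (2021). Our passage from denoisers to densities is the observation process of stochastic localization (Eldan, 2013; El Alaoui and Montanari, 2022).

The lower bound is a geometric analogue of the birthday bound for finding paths in random graphs (Alon et al., 2023). A graph construction is not available here, because our spaces must be bilipschitz balls. We instead thicken a random projection, in the sense of Baraniuk and Wakin (2009), of a sphere embedded by spherical harmonics. The birthday argument then takes place between subspaces of an irreducible representation.

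### 1.1 Notation

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $B(u,t)$ for a closed ball, and $[u,v]$ for a segment. For a random tensor, $\|h\|^2=\mathbb E|h|^2$. The uniform distribution on $\Sigma$ is $\sigma$, the standard Gaussian on $\mathbb R^n$ is $\gamma$, and $G_\#\gamma$ is its image under $G$. The letters $c,C$ denote positive absolute constants that may change from line to line, and subscripts show any other dependence. We write $f\asymp f'$ when $cf\le f'\le Cf$. Throughout, $n$ exceeds a large absolute constant.

We use three standard facts. A $K$-Lipschitz function of a Gaussian deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2K^2}$. The quadratic Wasserstein distance satisfies $W_2(\mu,\gamma)^2\le2\,\mathrm{KL}(\mu\|\gamma)$ (Talagrand, 1996). Finally, for any event $E$,
$$P(E)\le\frac{\mathrm{KL}(P\|P')+\log2}{\log(1/P'(E))}.\tag{1}$$

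## 2 Planning in Non-Convex Spaces

We first describe the spaces and how they are accessed, and then state the main results.

**Assumption 1 (Oracle Access).** A call names two points $u,v\in\mathbb R^n$, and the oracle reports whether $[u,v]\subset\Sigma$.

One call to the chord oracle of Abbasi-Yadkori et al. (2017) answers such a query. Conversely, bisection finds a chord to polynomially many bits with polynomially many of our calls. So our upper bound holds for the chord oracle, and our lower bound holds for it at polynomial precision.

**Assumption 2 (Bilipschitz Measure-Preserving Embeddings).** There is a volume-preserving bijection $g$ from a ball $\Omega$ of radius $r$ onto $\Sigma$. The Lipschitz constants of $g$ and $g^{-1}$ are at most $L_\Sigma$ and $L_\Omega$.

**Assumption 3 (Low Curvature).** There is $\rho>0$ such that every $w\in\partial\Sigma$ has a unit vector $\nu(w)$ for which $B(w+\rho\nu(w),\rho)\subset\Sigma$ and the interior of $B(w-\rho\nu(w),\rho)$ is disjoint from $\Sigma$.

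This rolling-ball condition replaces the bound of Abbasi-Yadkori et al. on the curvature of all planar sections. We make the change because, for $n\ge3$, sections near a saddle point of the boundary have unbounded curvature.

**Definition 1.** A space is *$\Lambda$-regular* if it satisfies Assumptions 2 and 3 with $L_\Sigma r/\rho\le\Lambda$. Let $\mathrm{Plan}(n,\Lambda)$ be the least number of calls with which a randomized algorithm, given $n,\rho,\Lambda,a,b$, solves the planning problem with probability at least $2/3$, for every $\Lambda$-regular space and all $a,b\in\Sigma$.

The algorithm does not know $g$.

**Theorem 4.** For every $\eta>0$ and all $1\le\Lambda\le n^{1/5}$,
$$\mathrm{Plan}(n,\Lambda)\le n^{C_\eta\Lambda^{2+\eta}}.$$

**Theorem 5.** For all $C\le\Lambda\le n^{1/5}$,
$$\mathrm{Plan}(n,\Lambda)\ge n^{c\Lambda^2/\log\Lambda}.$$
This holds even for spaces of diameter at most $C\rho$ with $L_\Sigma,L_\Omega\le\Lambda$.

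Together the theorems give $\mathrm{Plan}(n,\Lambda)=n^{\Lambda^{2+o(1)}}$, where the $o(1)$ tends to zero as $\Lambda\to\infty$, uniformly in $n\ge\Lambda^5$. The proof of Theorem 4 does not use $L_\Omega$.

## 3 Analysis

The proof of Theorem 4 has four parts. Section 3.1 produces samples deep inside $\Sigma$. Section 3.2 contains the main approximation result, and Section 3.3 turns it into a small family of generative models. Section 3.4 gives the planner.

### 3.1 Sampling Interior Points

In this subsection we scale so that $\rho=1$. Then $\Sigma$ has diameter at most $2\Lambda$, and $r\le\Lambda$ because $L_\Sigma\ge1$.

We use the following walk. With probability $1/2$ it stays at $u$. Otherwise it draws $v$ uniformly from $B(u,1/n)$ and moves there if $[u,v]\subset\Sigma$. The walk is reversible with respect to $\sigma$, and its trajectory is a path in $\Sigma$.

**Lemma 6.** The walk has conductance at least $c/(n^2\Lambda)$. From any starting point, it is within total variation distance $\varepsilon$ of $\sigma$ after $Cn^5\Lambda^2\log(n\Lambda/\varepsilon)$ steps.

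The proof is in Appendix A. At a point $v$ visible from $u$, the Hit-and-Run density is $2/(n\pi_n\ell|u-v|^{n-1})$, where $\pi_n$ is the volume of the unit ball and $\ell\le2\Lambda$ is the length of the chord. This is at least $1/(n^2\Lambda)$ times the density of our walk. So Hit-and-Run has conductance at least $c/(n^4\Lambda^2)$ on every $\Lambda$-regular space.

Uniform points lie very near the boundary, so we push them inward. Let
$$S=\{w+\nu(w):w\in\partial\Sigma\}.$$
Every point within distance $1$ of $S$ belongs to $\Sigma$.

**Lemma 7.** Given $u\sim\sigma$, we can compute with $\mathrm{poly}(n)$ calls a path from $u$ to a point $v$ with $\mathrm{dist}(v,\Sigma)\le1$. With probability at least $1-e^{-n}$, the path lies in $\Sigma$ and $\mathrm{dist}(v,S)\le C/n$. Moreover, there is a $5\Lambda/\sqrt n$-Lipschitz map $G:\mathbb R^n\to B(a,5\Lambda)$ such that
$$W_2(\mathrm{law}(v),G_\#\gamma)^2\le C\Lambda^2\log n/n.$$

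The proof is in Appendix A.

### 3.2 Polynomial Denoisers

Let $G:\mathbb R^n\to\mathbb R^n$ be $K$-Lipschitz, with $K\ge1$. Fix $0<\epsilon\le1/4$, and put $s=\epsilon/K$ and $\bar s=\sqrt{1-s^2}$. For independent $Z,Z',N\sim\gamma$, define
$$X=\bar sZ+sZ',\qquad V=sZ-\bar sZ',\qquad Y=G(Z)+N.$$
Then $X$ and $V$ are independent standard Gaussians, and $Z=\bar sX+sV$.

We use two properties of Hermite expansions. If $h$ has pure Hermite degree $d$, then $\nabla h$ has pure degree $d-1$ and $\|\nabla h\|^2=d\|h\|^2$. This implies the Gaussian Poincaré inequality. Also,
$$\mathbb E[f_1(N)f_2(N)]=\sum_{l\ge0}\frac1{l!}\langle\mathbb E\nabla^lf_1(N),\mathbb E\nabla^lf_2(N)\rangle.\tag{2}$$

In the next lemma, functions of $(x,w)$ are evaluated at $(X,G(Z))$.

**Lemma 8 (Recentering).** Let $B^2\ge s^{-2}$ be an integer. Let $A(x,w)$ be a tensor-valued polynomial of degree at most $B^2$ in $x$, with $\|\nabla_x^t\nabla_wA\|\le B^t$ for all $t\ge0$. Let $A_0(X)$ be the orthogonal projection of $A$ onto polynomials in $X$ of degree at most $5B^2$. Then, for all $t\ge0$,
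$$\|\nabla_x^t(A-A_0)\|\le3\epsilon(4B)^t.$$

*Proof.* Let $\alpha_t(X)=\mathbb E[\nabla_x^tA\mid X]$. The Poincaré inequality in $V$ and the chain rule give
$$\|\nabla_x^tA-\alpha_t\|\le\epsilon B^t,\qquad\|\nabla\alpha_t-\alpha_{t+1}\|\le KB^t\le\epsilon B^{t+1}.$$
Write $\alpha_t=\alpha_t^-+\alpha_t^+$, where $\alpha_t^-$ collects the Hermite degrees up to $5B^2-t$. The gradient maps the splitting at index $t$ to the splitting at index $t+1$.

For $t>B^2$ we have $\alpha_t=0$. For $t\le B^2$,
$$2B\|\alpha_t^+\|\le\|\nabla\alpha_t^+\|\le\|\alpha_{t+1}^+\|+\epsilon B^{t+1}.$$
Downward induction gives $\|\alpha_t^+\|\le\epsilon B^t$.

Next let $\beta_t=\alpha_t^--\nabla^tA_0$. Then $\beta_0=0$ and $\|\beta_{t+1}\|\le3B\|\beta_t\|+\epsilon B^{t+1}$. Upward induction gives $\|\beta_t\|\le\epsilon(4B)^t$. The lemma follows from
$$\nabla_x^t(A-A_0)=(\nabla_x^tA-\alpha_t)+\alpha_t^++\beta_t.\qquad\square$$

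The following result is the key to the exponent $2$. Neither its degree nor its error depends on $n$.

**Lemma 9.** For every integer $j\ge1$ and every $h\in L^2(\gamma)$, there is a polynomial $p$ on $\mathbb R^{2n}$ of degree at most $C_js^{-2}\log^j(1/\epsilon)$ such that
$$\big\|\mathbb E[h(Z)\mid X,Y]-p(X,Y)\big\|\le C_j\epsilon^j\|h\|.$$

*Proof.* We test against smooth, compactly supported functions $f(x,y)$. For an $i$-tensor $h(Z,Z')$ and a polynomial $p$, define the functionals
$$[h]_i(f)=\mathbb E\langle h,\nabla_y^if(X,Y)\rangle,\qquad[p](f)=\mathbb E[p(X,Y)f(X,Y)].$$
By (2), applied conditionally on $(Z,Z')$,
$$|[h]_i(f)|\le\sqrt{i!}\,\|h\|\,\|f(X,Y)\|.\tag{3}$$

For $\tau>-1$, let $\mathsf S_\tau$ multiply the component of Hermite degree $t$ in $Z'$ by $(1+\tau)^{t/2}$, and let $\|h\|_\tau=\|\mathsf S_\tau h\|$. For $\tau\ge0$, and for every $\tau>-1$ when $h$ is a polynomial, the binomial theorem gives
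$$\|h\|_\tau^2=\sum_{t\ge0}\frac{\tau^t}{t!}\|\nabla_{Z'}^th\|^2.\tag{4}$$
In particular, a function $q(X)$ of pure degree $d$ satisfies
$$\|q\|_\tau^2=(1+\tau s^2)^d\|q\|^2.\tag{5}$$

**Claim.** Let $0<\tau\le1$, $i<j$ and $\|h\|_\tau\le1$. Put $k=\lceil8\log(1/\epsilon)/(\tau s^2)\rceil$ and $\tau'=1/(16^js^2k)\le\tau/4$. Then
$$[h]_i=[p]+\sum_{l=0}^{i+1}[h_l]_l,$$
where $p$ has degree at most $16^jk+j$ and $\|h_l\|_{\tau'}\le C_j\epsilon$ for every $l$.

To prove the claim, let $\bar h=\mathbb E[h\mid X]$, and let $q$ be the part of $\bar h$ of degree at most $k$. We treat the three terms of $h=(\bar h-q)+(h-\bar h)+q$ in turn.

**Step 1: the term $\bar h-q$.** Use a subscript $(d)$ for the component of total degree $d$. We have
$$\|\bar h_{(d)}\|^2=\mathbb E\langle\bar h_{(d)},h_{(d)}\rangle\le\|\mathsf S_\tau^{-1}\bar h_{(d)}\|\,\|h_{(d)}\|_\tau.$$
Since $\mathsf S_\tau^{-1}=\mathsf S_{-\tau/(1+\tau)}$, equation (5) gives $\|\bar h_{(d)}\|^2\le(1-\tau s^2/2)^d\|h_{(d)}\|_\tau^2$. Using (5) again,
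$$\|\bar h_{(d)}\|_{\tau/4}^2\le e^{-\tau s^2d/4}\|h_{(d)}\|_\tau^2.$$
Hence $\|\bar h\|_{\tau/4}\le1$ and $\|\bar h-q\|_{\tau/4}\le\epsilon$. We take $h_i=\bar h-q$.

**Step 2: the term $h-\bar h$.** Let $\mathsf S=\mathsf S_{\tau/4}$. The gradient at fixed $X$ is $\nabla_V=s\nabla_Z-\bar s\nabla_{Z'}$, and
$$\mathcal D:=\mathsf S^{-1}\nabla_V\mathsf S=s\nabla_Z-\sqrt{1+\tau/4}\,\bar s\,\nabla_{Z'}.$$
This is a gradient in a rotated Gaussian coordinate, multiplied by a number that is at least $1$. So its nonzero singular values are at least $1$.

Work in each total degree separately. The kernel of $\mathcal D$ is the image under $\mathsf S^{-1}$ of the functions of $X$, so $\mathsf S(h-\bar h)$ is orthogonal to it. Therefore $\mathsf S(h-\bar h)=\mathcal D^*\mathsf Sv$ for some $v$ with $\|v\|_{\tau/4}\le2$. Equivalently, $h-\bar h=\nabla_V^*v$. Integration by parts and the chain rule give
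$$[h-\bar h]_i=[s\,DG(Z)\,v]_{i+1},$$
where $DG$ acts on the last index of $v$. Multiplication by $s\,DG(Z)$ commutes with $\mathsf S$ and has norm at most $\epsilon$. So $h_{i+1}=s\,DG(Z)v$ satisfies $\|h_{i+1}\|_{\tau/4}\le2\epsilon$.

**Step 3: the term $q$.** We may symmetrize $q$ without changing $[q]_i$. Start from $\Theta(x,w)=\langle q(x),w^{\otimes i}\rangle$, and note that $\|\nabla^tq\|\le k^{t/2}$.

For $l=i-1,\dots,0$, apply Lemma 8 to a suitable scalar multiple of $A=\nabla_w^l\Theta$, with $B=4^{i-1-l}\sqrt k$. Then subtract $\langle A_0(x),w^{\otimes l}\rangle/l!$ from $\Theta$. This replaces $A$ by $A-A_0$ and leaves higher derivatives in $w$ unchanged. The degree in $x$ becomes at most $(4B)^2$, as the next application requires. At the end $\nabla_w^i\Theta=i!\,q$, and
$$\|\nabla_x^t\nabla_w^l\Theta\|\le i!\,(3\epsilon)^{i-l}(4^j\sqrt k)^t\qquad(l<i,\ t\ge0).$$
On functions of $(X,G(Z))$ we have $\nabla_{Z'}=s\nabla_x$. So (4) and the choice of $\tau'$ give $\|\nabla_w^l\Theta\|_{\tau'}\le C_j\epsilon$ for $l<i$.

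Let $p$ be the polynomial with $\mathbb E\,p(x,w+N)=\Theta(x,w)$. It has the same degree as $\Theta$. By (2),
$$[p]=[q]_i+\sum_{l<i}\frac1{l!}[\nabla_w^l\Theta]_l.$$
This proves the claim.

Now start from $[h]_0$ with $\tau=1$. Since $h$ does not depend on $Z'$, its weighted norm is $\|h\|$. Apply the claim to every remainder term, for $j$ rounds. Each round gains a factor $C_j\epsilon$ and divides $\tau$ by at most $C_j\log(1/\epsilon)$. The polynomials collected along the way have the stated degree. By (3), the final remainder is at most $C_j\epsilon^j\|h\|\,\|f(X,Y)\|$. The lemma follows because the test functions are dense in $L^2$. $\square$

### 3.3 A Small Family of Models

Let $1\le K\le50n^{1/5}$. Call a map $G:\mathbb R^n\to B(0,K\sqrt n)$ *admissible* if it is $K$-Lipschitz.

**Definition 2.** A *model* consists of an admissible map $\hat G$ and the law of a pair $(X,\hat Y)$ with
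$$X\sim\gamma,\qquad\hat Y=\hat G(X)+\Delta+N,\qquad|\Delta|\le\sqrt n,\qquad N\sim\gamma.$$
The variable $\Delta$ may depend on $X$ and $N$.

**Lemma 10.** For all $\eta,c_0>0$ there is a family $\mathcal F$ of models, with $\log|\mathcal F|\le n^{C_{\eta,c_0}K^{2+\eta}}$, such that for every admissible $G$ some model in $\mathcal F$ satisfies
$$\mathrm{KL}\big(\mathrm{law}(G(Z)+N)\,\|\,\mathrm{law}(\hat Y)\big)\le c_0n/K^2+C.$$

*Proof.* **The coarse map.** An admissible map has $\|\nabla G\|^2\le K^2n$. It is therefore within $\sqrt n/40$ of its Hermite truncation at degree $1600K^2$. A volume argument among the truncations shows that a maximal $\sqrt n/10$-separated set of admissible maps in $L^2(\gamma)$ has logarithmic size at most $n^{CK^2}$. Choose $\hat G$ in this set with $\|G-\hat G\|\le\sqrt n/10$.

Let $j=\lceil5/\eta\rceil$ and $\epsilon=c_{j,c_0}K^{-2/j}\le1/4$, and define $X$ as in Section 3.2. The variable $|G(Z)-\hat G(X)|$ is $2K$-Lipschitz in $(Z,Z')$, and its mean is at most $\sqrt{2n}\,\epsilon+\sqrt n/10\le\sqrt n/2$. By concentration,
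$$\mathbb E\,\mathrm{dist}\big(G(Z),B(\hat G(X),\sqrt n)\big)^2\le1.\tag{6}$$

**The denoisers.** Let $T=n^4$, and let $O_t=G(Z)+\sqrt TN_t$ for $t=1,\dots,T$, with independent $N_t\sim\gamma$. The average of the $O_t$ has the law of $G(Z)+N$. Put
$$m_t=\mathbb E[G(Z)\mid X,O_1,\dots,O_t].$$
For $t\ge1$ this depends on the observations only through $Y_t=(tT)^{-1/2}\sum_{i\le t}O_i$, which is $\sqrt{t/T}\,G(Z)$ plus a standard Gaussian.

Apply Lemma 9 to the map $\sqrt{t/T}\,G$, taking for $h$ each coordinate of $G$. This gives polynomial maps $p_t$ of degree $d\le C_{\eta,c_0}K^{2+\eta}$ with
$$\|m_t-p_t(X,Y_t)\|^2\le C_j\epsilon^{2j}K^2n\le c_0n/K^2.$$
Given $X$, the density of $Y_t$ lies between $e^{-CK^2n-|y|^2}$ and $e^{CK^2n-|y|^2/4}$. So, for polynomials of degree $d$, the $L^2$ norm and the largest coefficient agree up to a factor $e^{\mathrm{poly}(n,d)}$. We may therefore round $p_t$ to a polynomial $\hat p_t$ whose coefficients have $\mathrm{poly}(n,d)$ bits, with $\|p_t-\hat p_t\|\le1$.

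Let $\hat m_t$ be the projection of $\hat p_t(X,Y_t)$ onto $B(\hat G(X),\sqrt n)$, and let $\hat m_0=\hat G(X)$. By (6) and Jensen's inequality, $\|m_t-\hat m_t\|^2\le2c_0n/K^2+C$ for $t\ge1$.

**The model.** Draw $X\sim\gamma$, and generate $O_{t+1}=\hat m_t+\sqrt TN_{t+1}$ recursively. Let $\hat Y$ be the average of these observations. This is a model, and it is specified by $n^{C_{\eta,c_0}K^{2+\eta}}$ bits. Let $\mathcal F$ contain all models specified in this way.

Under the true law, given $X$ and the past, $O_{t+1}=m_t+\xi+\sqrt TN_{t+1}$ with $\xi$ centered and $|\xi|\le2K\sqrt n$. Its divergence from the model's conditional law is
$$\frac{|m_t-\hat m_t|^2}{2T}+\mathrm{KL}\big(\mathrm{law}(\xi/\sqrt T+N)\,\|\,\gamma\big).$$
The last term is at most $\log(1+\chi^2)=\log\mathbb Ee^{\langle\xi,\xi'\rangle/T}$, where $\xi'$ is an independent copy of $\xi$. By Hoeffding's lemma, this is at most $8K^4n^2/T^2$. Summing over $t$ bounds the divergence of the whole sequences by $c_0n/K^2+C$. Averaging the observations cannot increase it. $\square$

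### 3.4 Putting Everything Together

*Proof of Theorem 4.* Translate so that $a=0$, scale so that $\rho=10\sqrt n$, and let $K=50\Lambda$. The map $G$ of Lemma 7 is now admissible, and
$$W_2(\mathrm{law}(v),G_\#\gamma)^2\le CK^2\log n.\tag{7}$$
Every point within distance $10\sqrt n$ of $S$ lies in $\Sigma$.

Take $\mathcal F$ from Lemma 10, with a small absolute constant $c_0$. To each model attach the law $\mathsf P$ of $(X,\hat Y+N')$, where $N'\sim\gamma$ is independent. Let $q$ be the density of its second component. Put $M=\lceil n^C\log|\mathcal F|\rceil$. The planner is as follows.

1. Run the walk $M+1$ times from $a$ and once from $b$, each time to accuracy $1/(100(M+2))$. Apply Lemma 7 to the endpoints. Call the results $v_1,\dots,v_M,v,v'$, where $v'$ comes from $b$.
2. Add independent Gaussian noise of covariance $2I$ to obtain $y_1,\dots,y_M,y,y'$.
3. Choose the model in $\mathcal F$ that maximizes $\sum_i\log q(y_i)$.
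4. Under this model, draw $x$ and $x'$ independently from the conditional laws of $X$ given $y$ and $y'$.
5. Let $x_\theta=x\cos\theta+x'\sin\theta$, where $\theta$ runs from $0$ to $\pi/2$ in $\lceil10K\rceil$ equal steps. Output the path from $a$ to $v$, then through the points $\hat G(x_\theta)$ to $v'$, and then back along the path from $b$.

Only Step 1 calls the oracle, and it makes $n^{C_\eta\Lambda^{2+\eta}}$ calls. At a cost of $1/100$ in probability, we may assume that the walks end at exactly uniform points.

**The chosen model fits.** By (7), we can write $y=(G(Z)+N)+(e+N')$, where $\mathbb E|e|^2\le CK^2\log n$ and $N,N'$ are independent of $(Z,e)$. Compare the pair $(G(Z)+N,e+N')$ with the pair $(\hat Y,N')$ from the model of Lemma 10. By the chain rule and convexity, the second component adds at most $\mathbb E|e|^2/2$ to the divergence. Since $K^4\log n=o(n)$, some model satisfies $\mathrm{KL}(\mathrm{law}(y)\|q)\le2c_0n/K^2$.

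Every model satisfies $0\le-\log q(y)\le|y|^2+CK^2n$. So, by Bernstein's inequality and a union bound, with probability $99/100$ all empirical averages of $\log q$ are within $1$ of their means. The chosen model then satisfies
$$\mathrm{KL}(\mathrm{law}(y)\|q)\le3c_0n/K^2.$$
Condition on such a model. By Step 4, the law of $(x,y,x',y')$ has divergence at most $6c_0n/K^2$ from $\mathsf P\otimes\mathsf P$.

**The path is feasible.** The function $f(z)=\mathrm{dist}(\hat G(z),S)$ is $K$-Lipschitz. Consider the event
$$|x|,|x'|\le2\sqrt n,\qquad|y-\hat G(x)|,\ |y'-\hat G(x')|\le3\sqrt n,\qquad\max_\theta\Big|f(x_\theta)-\int f\,d\gamma\Big|\le\sqrt n.$$
Under $\mathsf P\otimes\mathsf P$ every $x_\theta$ is a standard Gaussian, so the event fails with probability at most $e^{-cn/K^2}$. By (1), it fails with probability at most $1/10$ under the true law if $c_0$ is small enough.

Except with probability $o(1)$, we also have $|y-v|\le2\sqrt n$ and $\mathrm{dist}(v,S)\le\sqrt n$, and the path from $a$ to $v$ is feasible. The same holds for $v'$. Then $f(x)\le6\sqrt n$, and so $f(x_\theta)\le8\sqrt n$ for every $\theta$.

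Consecutive points $\hat G(x_\theta)$ are at most $\sqrt n$ apart. The segments $[v,\hat G(x)]$ and $[v',\hat G(x')]$ have length at most $5\sqrt n$. Thus the whole path from $v$ to $v'$ stays within $9\sqrt n$ of $S$, and so it lies in $\Sigma$. $\square$

## 4 Lower Bound

This section proves Theorem 5. The hard space is a tube around a randomly embedded sphere. A planner can explore it from $a$ and from $b$, but it cannot learn how the two explored regions are positioned on the sphere.

### 4.1 Hard Spaces

We choose absolute constants in the following order: a small $\rho_0$, then a small $\delta$ with $7\sqrt\delta\le\rho_0/2$, and then large $C_*$ and $k_0$. Let $k$ be odd, with $k_0\le k\le n^{2/5}$, and put
$$m=\lfloor n/(C_*\log k)\rfloor,\qquad n_1=\lceil n/2\rceil,\qquad n_2=n-n_1.$$
Let $\mathcal H$ be the space of real spherical harmonics of degree $k$ on the unit sphere $S^m\subset\mathbb R^{m+1}$. Its dimension $D$ satisfies
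$$n^{k/2}\le(m/k)^k\le D\le n^k.$$
A rotation $Q$ acts on $\mathcal H$ by an orthogonal map $U_Q$, and this representation is irreducible. So, for a uniformly random rotation,
$$\mathbb E\langle v,U_Qv'\rangle^2=|v|^2|v'|^2/D.\tag{8}$$

Let $\phi(x)\in\mathcal H$ be the unit zonal harmonic with pole $x$, so that $\phi(Qx)=U_Q\phi(x)$. Let $\mathcal M$ be $S^m$ with its geodesic distance multiplied by $R=\sqrt{k+k(k-1)/m}$, and write $d(\cdot,\cdot)$ for this distance. Let $W:\mathcal H\to\mathbb R^{n_1}$ have independent centered Gaussian entries of variance $1/n_1$, and put $F=W\phi$.

Derivatives on $\mathcal M$ are taken in normal coordinates on unit balls and measured in operator norm.

**Lemma 11.** If $\langle x,y\rangle^2\le5/8$, then $|\langle\phi(x),\phi(y)\rangle|\le\delta$. Moreover, with probability $1-o(1)$ the following hold for all $x,y$, with constants independent of $\delta$.

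- (a) $|\langle F(x),F(y)\rangle-\langle\phi(x),\phi(y)\rangle|\le\delta$.
- (b) The singular values of $DF(x)$ lie in $[1/2,2]$, and the first four derivatives of $F$ are bounded by $C$.
- (c) $|F(x)-F(y)|\ge c\min(1,d(x,y))$.

The proof is in Appendix A. We call $W$ *good* if (a)–(c) hold.

Let $W$ be good, and suppose that $|u-F(x_0)|\le\rho_0$. By (c), every $x$ with $|u-F(x)|\le\rho_0$ lies within $C\rho_0$ of $x_0$. By (b), for small $\rho_0$,
$$\tfrac14I\preceq\nabla_x^2|u-F(x)|^2\preceq10I\quad\text{on this ball.}\tag{9}$$
So every $u$ in the open $\rho_0$-neighborhood $\mathcal T$ of $F(\mathcal M)$ has a unique decomposition $u=F(x(u))+\xi(u)$, with $\xi(u)$ normal and $|\xi(u)|<\rho_0$. The Jacobian of $(x,\xi)\mapsto F(x)+\xi$ is
$$J(u)=\frac{\det\big(DF^\top DF-\langle\xi,D^2F\rangle\big)}{\sqrt{\det(DF^\top DF)}}.$$
We use the remaining $n_2$ coordinates to cancel it. For $(u,u')\in\mathcal T\times\mathbb R^{n_2}$, let
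$$H(u,u')=|\xi(u)|^2+J(u)^{2/n_2}|u'|^2,$$
and let $H=\infty$ elsewhere.

Finally, take a level $\beta\in[\delta^2/8,\delta^2/4]$ and a pole $p\in\mathcal M$. Put $\psi(x)=(d(x,p)-2\pi R/3)_+^3$, and define
$$\Sigma^*=\{H\le\beta\},\qquad\Sigma=\{(u,u'):H(u,u')+\psi(x(u))\le\beta\}.$$
Thus $\Sigma$ is the tube $\Sigma^*$ with a cap removed and the rim rounded.

**Lemma 12.** If $W$ is good, then $\Sigma\subset\Sigma^*\subset B(0,2)$, and $\Sigma$ satisfies Assumptions 2 and 3 with $\rho=c$, $c\le r\le2$ and $L_\Sigma,L_\Omega\le C\sqrt{k\log k}$.

The proof is in Appendix A.

### 4.2 Linear Queries

Let $Q$ be a uniformly random rotation, independent of $W$. Put
$$W_1=W,\qquad W_2=WU_Q,\qquad F_i=W_i\phi.$$
The maps $F_1$ and $F_2$ parametrize the same surface.

A *linear procedure* knows neither $W$ nor $Q$. It makes at most $N_0=D^{1/20}$ adaptive queries. Each query names a side $i\in\{1,2\}$ and a vector $v\in\mathcal H$, and returns $W_iv$. We may assume that the queries on each side are orthonormal. Let $\Pi_i$ project onto their span.

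For any $u\in\mathbb R^{n_1}$, the procedure can compute the functions
$$f_i(x)=\langle u,W_i\Pi_i\phi(x)\rangle,$$
their maxima $M_i(u)$, and maximizers $x_i$. The next lemma says that any point it names near the surface is predicted by exactly one side.

**Lemma 13 (Locating a Point).** Suppose a linear procedure stops and names a point $u$ with $|u|\le2$. Outside an event of probability $D^{-1/5}$, the following holds. If $W$ is good and $\mathrm{dist}(u,F(\mathcal M))\le\delta$, then for some $i$,
$$M_i(u)\ge1-10\delta,\qquad M_{3-i}(u)\le6\delta,\qquad|u-F_i(x_i)|\le\rho_0/2.$$

*Proof.* Let $\mathbf V$ have a column $v$ for each query on side 1 and a column $U_Qv$ for each query on side 2. Let $\Gamma=\mathbf V^\top\mathbf V$, and let $\mathbf Y$ be the matrix of answers. Consider the event $\mathcal B$ that
$$|\Gamma-I|\le D^{-1/3},\quad|\mathbf Y|^2\le2N_0,\quad|f_2(Q^{-1}x_1)|,\ |f_1(Qx_2)|\le\delta,\quad|\langle x_1,Qx_2\rangle|\le\tfrac14.$$
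It is determined by $Q$ and the answers.

First replace $W_2$ by an independent copy of $W_1$. The answers are then independent Gaussians, and they are independent of $Q$. By (8), $\mathbb E|\Gamma-I|^2\le N_0^2/D$. When $|\mathbf Y|^2\le2N_0$, equation (8) also bounds the conditional second moments of $f_2(Q^{-1}x_1)$ and $f_1(Qx_2)$ by $8N_0/D$. The second and fourth conditions fail with probability $Ce^{-cm}$. So in this experiment $\mathcal B$ has probability at least $1-2D^{-7/30}$.

Now fix $Q$. In the true experiment, the density of a transcript with invertible $\Gamma$ is the product of its conditional Gaussian densities. This product is the Gaussian density whose rows have covariance $\Gamma/n_1$, evaluated at $\mathbf Y$. Since $\det\Gamma\le1$, the likelihood ratio on $\mathcal B$ is
$$(\det\Gamma)^{-n_1/2}\exp\Big(-\frac{n_1}2\mathrm{tr}\,\mathbf Y(\Gamma^{-1}-I)\mathbf Y^\top\Big)\ge1-2nN_0D^{-1/3}\ge1-2D^{-7/30}.$$
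Thus $\mathcal B$ has true probability at least $1-4D^{-7/30}$.

Given $Q$ and the transcript, $W$ is distributed as $\mathbf Y\Gamma^{-1}\mathbf V^\top+W'(I-\Pi)$. Here $\Pi$ projects onto the range of $\mathbf V$, and $W'$ is a fresh copy of $W$. By the width bound (12) in Appendix A and Gaussian concentration,
$$\sup_x|\langle u,W'(I-\Pi)\phi(x)\rangle|\le\delta/2$$
except with probability $e^{-cn}$. On $\mathcal B$, replacing $\Gamma^{-1}$ by $I$ changes $\langle u,F(x)\rangle$ by at most $C\sqrt{N_0}D^{-1/3}\le\delta/2$. Hence
$$|\langle u,F(x)\rangle-f_1(x)-f_2(Q^{-1}x)|\le\delta\quad\text{for all }x.\tag{10}$$

Suppose that $|u-F(x)|\le\delta$. By Lemma 11(a), $|\langle u,F(y)\rangle-\langle\phi(x),\phi(y)\rangle|\le3\delta$ for all $y$. Apply (10) at $x$, at $y_1=x_1$ and at $y_2=Qx_2$. This gives
$$M_1+M_2\ge1-4\delta,\qquad|M_i-\langle\phi(x),\phi(y_i)\rangle|\le5\delta.$$
Since $|\langle y_1,y_2\rangle|\le1/4$, one of the $y_i$ has $\langle x,y_i\rangle^2\le5/8$. The corresponding $M_i$ is at most $6\delta$, so the other is at least $1-10\delta$. For the latter index, $\langle\phi(x),\phi(y_i)\rangle\ge1-15\delta$. So $|u-F(y_i)|\le\delta+\sqrt{34\delta}\le\rho_0/2$. $\square$

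**Lemma 14 (Simulation).** Let $W$ be good, and let $L\ge1$. Given a segment, a linear procedure can either determine that it is not contained in $\Sigma^*$, or compute the maximum of $H$ on it to within $2^{-L}$. It uses $(nL)^C$ queries and applications of Lemma 13, and it is correct whenever all those applications succeed.

*Proof.* First consider a single point $(u,u')\in B(0,2)$. Compute $x_1,x_2$ and query $F_1(x_1),F_2(x_2)$. If neither is within $\rho_0/2$ of $u$, then $\mathrm{dist}(u,F(\mathcal M))>\delta$ by Lemma 13. Otherwise, by (9), projected gradient descent on the successful side finds the nearest point to $L$ bits in $O(L)$ steps. The first two derivatives of $F_i$ at a point cost $O(n^2)$ linear queries, and $H$ does not depend on which parametrization is used. So we obtain $H(u,u')$ to within $2^{-L}$.

Next, $F$ is the restriction of a homogeneous polynomial of degree $k$ that is bounded by $2$ on $S^m$. On a Euclidean space, a symmetric multilinear map has the same norm as its diagonal. So the complex extension satisfies $|F(x+iy)|\le2(|x|+|y|)^k$, and it is bounded within distance $1/k$ of the sphere.

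Apply the contraction mapping principle to $DF(x)^\top(u-F(x))=0$, using (9) and Cauchy's estimates. It shows that $x(u)$ extends holomorphically to a complex ball of radius $n^{-C}$ around every $u$ with $|\xi(u)|\le\delta$. On this ball the matrices defining $J$ stay close to their positive definite values. So $H$ is also holomorphic and bounded there, for bounded $u'$.

Now take a segment, and reject it if it leaves $B(0,2)$. Cut it into pieces of length at most $n^{-C}/10$. Reject it if some endpoint of a piece is found to be farther than $0.9\delta$ from the surface. This is correct because $|\xi|\le\delta/2$ on $\Sigma^*$. Otherwise, Chebyshev interpolation at $O(L)$ nodes, with values known to $O(L)$ bits, determines $H$ on each piece to within $2^{-L}$. $\square$

### 4.3 From Linear Queries to Planning

*Proof of Theorem 5.* Let $k$ be the largest odd integer with $C\sqrt{k\log k}\le\Lambda$, for a large constant $C$. Then $k\asymp\Lambda^2/\log\Lambda$, and the spaces of Lemma 12 are $\Lambda$-regular.

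Draw $W,Q,p,\beta$ independently, with the last three uniform. Fix $e\in S^m$, and let $a=(F_1(e),0)$ and $b=(F_2(e),0)$. With probability $1-o(1)$, $W$ is good and $a,b\in\Sigma$. By averaging, it suffices to show that a deterministic planner making $N\le D^c$ calls succeeds with probability at most $1/10+o(1)$.

**Step 1: simulation.** We first run the planner on $\Sigma^*$. Given $(W,Q)$, its decision tree contains fewer than $2^N$ segments and does not depend on $\beta$. Take $L=N+C$. With probability at least $9/10$ over $\beta$, no segment in the tree has its maximum of $H$ within $2^{-L}$ of $\beta$.

A linear procedure that knows $\beta$ can obtain $a,b$ with two queries and then answer the planner's calls by Lemma 14. It uses $(nN)^C\le N_0$ queries if $c$ is small and $k_0$ is large. The applications of Lemma 13 all succeed with probability at least $1-N_0D^{-1/5}=1-o(1)$. So the procedure reproduces the planner's output with probability at least $9/10-o(1)$.

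**Step 2: the path leaves the tube.** After the simulation, consider the continuous function $M_1(u)$ along the first component of the output path. At $a$ it is at least $|F_1(e)|^2\ge1-\delta$. At $b$ we similarly have $M_2\ge1-\delta$, so Lemma 13 gives $M_1\le6\delta$.

The procedure can therefore name the first point of the path where $M_1=1/2$. By Lemma 13, except with probability $o(1)$, this point has $|u|>2$ or $\mathrm{dist}(u,F(\mathcal M))>\delta$. In both cases it is outside $\Sigma^*$.

**Step 3: the cap is not seen.** The run on $\Sigma^*$ is independent of $p$. Along a segment contained in $\Sigma^*$, the point $x(u)$ moves through an angle of at most $C/R\le\pi/12$. So $\psi(x(u))$ vanishes on that segment except with probability $e^{-cm}$.

Since $Ne^{-cm}=o(1)$, with probability $1-o(1)$ the planner receives the same answers on $\Sigma$ as on $\Sigma^*$. It then outputs the same path, which leaves $\Sigma^*\supset\Sigma$. The theorem follows from $D\ge n^{k/2}$. $\square$

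## 5 Conclusions and Future Work

On spaces of low curvature with a measure-preserving embedding, sampling costs $\mathrm{poly}(n,\Lambda)$ collision checks and planning costs $n^{\Lambda^{2+o(1)}}$. The embedding removes the exponential dependence on the dimension from both problems, but their dependence on $\Lambda$ is very different.

Our planner searches a very large family of models and samples from a posterior, and we give no efficient implementation of either step. The main open question is whether polynomial running time is possible for fixed $\Lambda$. Also, our hard spaces have large $L_\Sigma$ and bounded $r/\rho$. We do not know the complexity when both Lipschitz constants are bounded and the curvature is large.

## A Proofs

We first record two consequences of Assumption 3 when $\rho=1$. The inner ball at $w$ does not overlap the outer ball at $w'$, and vice versa. So $|\nu(w)+\nu(w')\pm(w-w')|\ge2$. Adding the squares gives
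$$|\nu(w)-\nu(w')|\le|w-w'|.\tag{11}$$
Next, suppose that $u\in\Sigma$ is at distance $d\le1$ from $\partial\Sigma$, with nearest boundary point $w$. The ball $B(u,d)$ does not overlap the outer ball at $w$, so $u=w+d\nu(w)$. Thus $u$ lies in the inner ball at $w$, which we call $B_u$.

*Proof of Lemma 6.* Let $u,v\in\Sigma$ with $|u-v|\le n^{-2}$. We claim that the points of $B(u,1/n)\cap B(v,1/n)$ visible from both fill at least a tenth of $B(u,1/n)$. This is clear if $u$ is at distance at least $2/n$ from the boundary.

Otherwise write $u=w+d\nu(w)$ and $v=w'+d'\nu(w')$. By (11), $|w-w'|\le2n^{-2}+d'|w-w'|$. So the centers of $B_u$ and $B_v$ are at most $8n^{-2}$ apart. It follows that $u+h\in B_u\cap B_v$ whenever $|h|\le n^{-1}-n^{-2}$ and $\langle h,\nu(w)\rangle\ge17n^{-2}$. These points fill a fraction $1/(2e)-o(1)$ of the ball, which proves the claim.

Given a partition $\Sigma=A_1\cup A_2$, let $A_i'$ consist of the points of $A_i$ that leave $A_i$ with probability less than $1/40$. By the claim, $\mathrm{dist}(A_1',A_2')\ge n^{-2}$.

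In a convex body of diameter $2r$, the complement of two sets at distance $t$ has volume at least $t/r$ times that of the smaller set (Lovász and Simonovits, 1993). Apply this to the preimages under $g$. The remainder $A_3=\Sigma\setminus(A_1'\cup A_2')$ satisfies $\sigma(A_3)\ge\min_i\sigma(A_i')/(n^2\Lambda)$, and hence $\sigma(A_3)\ge\min_i\sigma(A_i)/(2n^2\Lambda)$. By reversibility, the flow from $A_1$ to $A_2$ is at least $\sigma(A_3)/80$. This proves the conductance bound.

From any point the walk moves with probability at least $1/20$ per step. Its first new position has density at most $M_0=10(n\Lambda)^n$ with respect to $\sigma$. From such a start, a lazy reversible chain of conductance $\Phi$ is within $\sqrt{M_0}(1-\Phi^2/2)^t$ of stationarity after $t$ steps (Lovász and Simonovits, 1993, Corollary 1.5). The mixing bound follows. $\square$

*Proof of Lemma 7.* Let $w\in\partial\Sigma$ be the forward endpoint of the chord through $u$ in direction $e_1$. Bisection finds $\tilde w\in[u,w]$ with $|\tilde w-w|\le n^{-4}$.

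For a uniform unit vector $h$, let $\varsigma=1$ if $\tilde w+n^{-2}h\in\Sigma$, and let $\varsigma=-1$ otherwise. By Assumption 3, $\varsigma$ is the sign of $\langle h,\nu(w)\rangle$ whenever $|\langle h,\nu(w)\rangle|\ge3n^{-2}$. Hence
$$\mathbb E[\varsigma h]=\mathbb E|h_1|\cdot\nu(w)+O(n^{-3/2}),\qquad\mathbb E|h_1|\ge\frac1{2\sqrt n}.$$
Average $n^5$ independent copies of $\varsigma h$, and normalize the result to a unit vector $\tilde\nu$. With probability at least $1-e^{-n}$, we have $|\tilde\nu-\nu(w)|\le C/n$.

Output the path $u,\tilde w,v$, where $v=\tilde w+\tilde\nu$. By (11), $v$ is within $C/n$ of the center of $B_{\tilde w}$, so the path lies in $\Sigma$.

We now construct $G$. The radial map that sends radius $t$ to $\tau(t)=\gamma(B(0,t))^{1/n}$ carries $\gamma$ to the uniform distribution on the unit ball. The ratio $\tau(t)/t$ decreases, so
$$0\le\tau'(t)\le\tau(t)/t\le\pi_n^{1/n}/\sqrt{2\pi}\le\sqrt{e/n}.$$
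Rescaling to $\Omega$ and composing with $g$ gives a $\Lambda\sqrt{e/n}$-Lipschitz map $G_0$ that carries $\gamma$ to $\sigma$. By (11) and Kirszbraun's theorem, $w\mapsto w+\nu(w)$ extends to a $2$-Lipschitz map $\Psi$ on $\mathbb R^n$. The map $G=\Psi\circ G_0$ has the stated Lipschitz constant and range.

Finally, let $u^*$ be uniform on the part of the chord within $n^{-4}$ of $w$. Given its chord, $u$ is uniform on it. So $u^*$ has density at most $2\Lambda n^4$ with respect to $\sigma$. Its law is therefore the image under $G_0$ of a measure with the same density bound with respect to $\gamma$. Talagrand's inequality gives
$$W_2(\mathrm{law}(\Psi(u^*)),G_\#\gamma)^2\le C\Lambda^2\log n/n.$$
The lemma follows because $\|v-\Psi(u^*)\|\le C/n$. $\square$

*Proof of Lemma 11.* If $x$ and $y$ make an angle $\theta$, Laplace's formula for Gegenbauer polynomials gives
$$\langle\phi(x),\phi(y)\rangle=P(\theta):=\mathbb E(\cos\theta+i\omega\sin\theta)^k,$$
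where $\omega$ is a coordinate of a uniform point on $S^{m-1}$. Since $\mathbb P(\omega^2>1/2)\le2/m$,
$$|P(\theta)|\le(1-2/m)e^{-k\sin^2\theta/4}+2/m.$$
This proves the first assertion.

We also have $P(\theta)=\mathbb Ee^{i\theta\Xi}$, where, given $\omega$, $\Xi$ is a sum of $k$ independent signs of mean $\omega$. Here $\mathbb E\Xi^2=R^2\asymp k$, and $\mathbb E\Xi^8\le C(k^4+k^8/m^4)\le Ck^4$. Along a unit-speed geodesic of $\mathcal M$, the $l$-th derivative of $\phi$ has squared norm $\mathbb E\Xi^{2l}/R^{2l}$. This equals $1$ for $l=1$ and is at most $C$ for $l\le4$.

Since $k$ is odd, $P(\pi-\theta)=-P(\theta)\le0$ for $\theta\le1/R$. Together with the bound on $|P|$, this gives $|\phi(x)-\phi(y)|\ge c\min(1,d(x,y))$.

Let $E\subset\mathcal H$ be the set of all $\phi(x)$, or of all $\phi(x)\pm\phi(y)$, or of all $l$-th derivatives along unit-speed geodesics for some $l\le4$. It is bounded by $C$. It is also a $Ck$-Lipschitz image of a bounded subset of $\mathbb R^{2m+2}$, because $U_Q$ is a subrepresentation of $Q^{\otimes k}$. Dudley's entropy bound gives, for a standard Gaussian $\zeta$ in $\mathcal H$,
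$$\mathbb E\sup_{v\in E}|\langle\zeta,v\rangle|\le C\sqrt{m\log k}.\tag{12}$$
The same bound holds for every orthogonal projection of $E$.

The matrix deviation inequality (Vershynin, 2018, Section 9.1) states that, with probability at least $1-2e^{-t^2}$,
$$\sup_{v\in E}\big||Wv|-|v|\big|\le\frac C{\sqrt{n_1}}\Big(\mathbb E\sup_{v\in E}|\langle\zeta,v\rangle|+t\sup_{v\in E}|v|\Big).$$
With $t^2=m$ and $C_*$ large, the right side is at most $\delta/10$. Polarization gives (a), and it gives (b) at the center of each normal chart. The changes of normal coordinates on $\mathcal M$ have derivatives bounded independently of $m$, so the derivative bounds hold throughout each chart.

For $d(x,y)\le c$, part (c) follows from (b) by Taylor's theorem. For larger distances it follows from (a) and the lower bound on $|\phi(x)-\phi(y)|$. $\square$

*Proof of Lemma 12.* By (9) and the implicit function theorem, $x(u)$ and $\xi(u)$ have two bounded derivatives. So do the $m\times m$ matrices defining $J$, and their eigenvalues lie in $[c,C]$. A trace is at most $m$ times an operator norm. Hence $\log J$ and its first two derivatives are bounded by $Cm$. For large $C_*$, the function $\chi=J^{1/n_2}$ thus lies in $[1/2,2]$ and has two bounded derivatives. In particular, $\Sigma^*\subset B(0,2)$.

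**Step 1: curvature.** Let $\tilde H=H+\psi\circ x$. Its Hessian is bounded in a $c$-neighborhood of $\Sigma$, and
$$\nabla_{u'}\tilde H=2\chi^2u',\qquad\nabla_u\tilde H=2\xi+\nabla(\psi\circ x)+O(|u'|^2).$$
The vector $\nabla(\psi\circ x)$ is orthogonal to $\xi$ and has norm at least $c\psi^{2/3}$. Therefore $|\nabla\tilde H|\ge c(|u'|+|\xi|+\psi^{2/3})$, which is bounded below on $\{\tilde H=\beta\}$. Taylor's theorem gives Assumption 3 with $\rho=c$.

**Step 2: straightening the tube.** Let $q=n-m$. On the cap $\{d(x,p)\le3\pi R/4\}$, transport an orthonormal frame from $p$ along geodesics. In this frame let
$$E(x)=DF(DF^\top DF)^{-1/2}:\mathbb R^m\to\mathbb R^{n_1}\times\{0\}.$$
This is an isometry onto the tangent space, and it has bounded derivative in $x$.

Fix an isometry $\iota:\mathbb R^m\to\{0\}\times\mathbb R^{n_2}$. The reflection $\mathsf R(x)=I-(E-\iota)(E-\iota)^\top$ exchanges $\iota$ and $E$. So it maps $(\mathrm{range}\,\iota)^\perp\cong\mathbb R^q$ onto the normal space at $x$ in $\mathbb R^n$. Define
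$$g_1(x,z)=\Big(F(x)+\xi,\ \frac{\zeta}{\chi(F(x)+\xi)}\Big),\qquad(\xi,\zeta)=\mathsf R(x)z,\quad|z|\le\rho_0/2.$$
This map is injective and has Jacobian $J\chi^{-n_2}=1$. Both it and its inverse have bounded derivative. Also $H(g_1(x,z))=|z|^2$.

Put $t_0=2\pi R/3$, $t_1=t_0+\beta^{1/3}$ and $h(t)^2=\beta-(t-t_0)_+^3$. Then $\Sigma=g_1(\Sigma_0)$, where
$$\Sigma_0=\{(x,z):d(x,p)\le t_1,\ |z|\le h(d(x,p))\}.$$

**Step 3: mapping a ball onto $\Sigma_0$.** Consider the probability densities
$$\varpi_0(s)\propto s^{m-1}(1-s^2)^{q/2}\ \text{ on }[0,1],\qquad\varpi_1(t)\propto\sin^{m-1}(t/R)\,(h(t)^2/\beta)^{q/2}\ \text{ on }[0,t_1].$$
Let $\mathsf F_0,\mathsf F_1$ be their distribution functions, and let $T=\mathsf F_1^{-1}\circ\mathsf F_0$. On the unit ball of $\mathbb R^m\times\mathbb R^q$, define
$$g_0(y,w)=\Big(\exp_p\big(T(|y|)\,y/|y|\big),\ \lambda(|y|)\,w\Big),\qquad\lambda(s)=\frac{h(T(s))}{\sqrt{1-s^2}}.$$
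This is a bijection onto $\Sigma_0$. It carries the uniform distribution to the uniform distribution, so its Jacobian is constant. With $\ell=n/m$, we claim that
$$cR\le T(s)/s\le CR\sqrt\ell,\qquad c\le T'\le CR\sqrt\ell,\qquad\lambda\asymp1,\qquad|\lambda'|\le CR\sqrt\ell.\tag{13}$$

Both $\varpi_0(s)/s^{m-1}$ and $\varpi_1(t)/t^{m-1}$ decrease. Integrating over $[0,\ell^{-1/2}]$ and $[\pi R/6,\pi R/2]$ shows that the normalizing constants are at least $(c/\sqrt\ell)^m$ and $c^mR$. Hence
$$s^m\le\mathsf F_0(s)\le(C\sqrt\ell\,s)^m,\qquad(t/t_1)^m\le\mathsf F_1(t)\le(Ct/R)^m.$$
This proves the first bound in (13).

For the other endpoint, let $\alpha=q/2+1$ and $f(s)=\varpi_0(s)/(1-s)^{q/2}$. Then $(1-\mathsf F_0(s))^{1/\alpha}=(1-s)b_0(s)$, where
$$b_0(s)^\alpha=\int_0^1\tau^{q/2}f(1-\tau(1-s))\,d\tau.$$
On $[1/2,1]$, both $\log f$ and its derivative are bounded by $Cn$. So $\log b_0$ is bounded and $C$-Lipschitz there. In the same way, $(1-\mathsf F_1(t))^{1/\alpha}=(t_1-t)b_1(t)$, with $\log b_1$ bounded and $C$-Lipschitz on $[t_0,t_1]$. By monotonicity of the tails,
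$$1-s\asymp\min(1,t_1-T(s))\asymp h(T(s))^2\qquad(0\le s<1).$$
This gives $\lambda\asymp1$. It also gives $|\lambda'|\le C(1+T')$ when $1-s\ge c$. Near $s=1$, the same bound follows from
$$\lambda(s)^2=\frac{h(T)^2}{t_1-T}\cdot\frac{b_0(s)}{b_1(T)}\cdot\frac1{1+s}.$$

To bound $T'$ we use the maximum principle, as in Caffarelli (2000). Let $V_i=-\log\varpi_i$, so that $\log T'=V_1(T)-V_0$. Differentiating twice shows that $T'^2\le V_0''/V_1''(T)$ at an interior maximum of $T'$. The reverse inequality holds at an interior minimum. Now
$$V_0''(s)\asymp\frac m{s^2}+\frac n{(1-s)^2},\qquad V_1''(t)\asymp\frac m{t^2}+n\,(-\log h^2)''(t).$$
The function $(-\log h^2)''$ lies between $0$ and $Ch^{-4}$, and it is at least $ch^{-4}$ where $h^2\le\beta/2$. Where $h(T)^2>\beta/2$, we have $1-s\ge c$, and $n\le CR^2\ell\,m/T^2$. With the estimates already proved, this gives
$$c\le V_0''(s)/V_1''(T(s))\le CR^2\ell.$$
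At the endpoints, $T'$ tends to $\lim T(s)/s$ and to $\lim(t_1-T(s))/(1-s)$. Both limits obey the claimed bounds, so (13) follows.

By (13), $g_0$ and $g_0^{-1}$ are $CR\sqrt\ell$-Lipschitz, and $R\sqrt\ell\le C\sqrt{k\log k}$. So $g_1\circ g_0$ has this Lipschitz constant. Its inverse has it for pairs of points at distance at most $c$, and it has it trivially for the other pairs, because the unit ball is bounded.

Finally, rescale the ball to have the same volume as $\Sigma$. Its radius satisfies $\rho\le r\le2$, so the Lipschitz constants change by bounded factors, and the map becomes volume-preserving. $\square$
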